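# Low rank & joint sparse matrix recovery from golden angle radial lines

Claude

*Autonomous unpublished manuscript*

*Abstract:* **We study how many radial Fourier lines determine an image series that has rank $r$ and is supported on $k$ points at unknown real positions. Guarantees for such series are stated in terms of the spark of the sampling operator. We determine its order for the golden angle lines of dynamic MRI: $L$ consecutive lines have spark $L^{\Theta(\log L)}$, against $2L$ for equally spaced lines. The same law holds for every increment that is an irrational multiple of $\pi$. We then dispense with common lines. One line per frame determines all but $r^2\,2^{O(\sqrt{\log k})}$ frames of every series, and the factor $r^2$ is unavoidable. If the angle is tripled at each frame instead of incremented, a polynomial time algorithm loses only $O(r\log k)$ frames. No choice of angles improves this order when $r\le k^{1-\varepsilon}$. All results concern exact data.**

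## I. Introduction

Dynamic MRI measures each frame of an image series along a few lines through the origin of Fourier space. Biswas et al. [1], [2] model the series as a low rank and jointly sparse matrix $\mathbf X$. They obtain its row subspace from measurements common to all frames, and the remaining factor from measurements that vary. Their worst case guarantees are conditions on the spark, the least number of nonzeros in an invisible image. Their experiments use radial lines, whose spark they do not estimate. Scan time is spent per line, so one wants to know how many lines are needed, at which angles, and whether common lines are needed at all. The case of most interest is the golden angle schedule [3], [4], which rotates the line by $\pi(\sqrt5-1)/2$ at each step.

It is classical that $L$ lines have spark at least $2L$, with equality for equally spaced lines [5], [6]. A quadratic bound was recently obtained for lattice directions [7]. Matoušek, Přívětivý and Škovroň [8] showed that almost all sets of $L$ directions determine every set of $2^{\Omega(L/\log L)}$ points; see [9], [10] for the question in higher dimension. Results for generic directions do not apply to golden angle lines, which satisfy many algebraic relations. We know of no earlier superlinear bound for them. Three random lines suffice for a fixed image [11], but not for all images at once. On the low rank side, guarantees such as [12] assume Gaussian measurements and incoherence, and [13] studies reconstruction from one projection per frame.

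We show that the golden angle spark is superpolynomial, yet far below the generic value. Consequently $2^{\Theta(\sqrt{\log k})}$ consecutive lines are necessary and sufficient to determine every $k$-sparse image. We then bound the number of frames lost with a single line per frame, assuming nothing beyond rank and sparsity. Finally, we give an explicit schedule with an order-optimal loss and an algorithm that attains it.

The proofs turn coincidences between projections into relations between two ultrametrics. Valuations were used in discrete tomography in [14]. The scale $2^{\sqrt{\log k}}$ also appears for sums of transcendental dilates [15]. Recovering most of a matrix without incoherence is a goal taken from [16].

## II. Proposed Approach

We identify the plane with $\mathbb C$ and take logarithms to base 2. An image is a finitely supported function $x:\mathbb C\to\mathbb C$. Its projection at angle $\theta$ is
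$$(R_\theta x)(s)=\sum_{p:\ \pi_\theta(p)=s}x(p),\qquad \pi_\theta(p)=\operatorname{Re}(e^{-\mathrm i\theta}p).$$
The Fourier transform of $R_\theta x$ is the radial line of $x$ at angle $\theta$. For a $k$-sparse image in a known disc, $2k$ samples of this line determine $R_\theta x$ by Prony's method. We therefore treat projections as the data.

Two distinct points *collide* at $\theta$ if $\pi_\theta$ agrees on them. A *ghost* of a set of lines is a nonzero image whose projections at these angles all vanish. The *spark* of the lines is the least support size of a ghost.

A series $\mathbf X=[x_1,\dots,x_N]$ is of *type* $(r,k)$ if it has rank at most $r$ and all frames are supported in one set of $k$ points. We assume $1\le r\le k$. Given a schedule $\theta_1,\theta_2,\dots$, we measure
$$y_t=R_{\theta_t}x_t,\qquad t=1,\dots,N. \tag{1}$$

Let $B(r,k)$ be the supremum, over all $N$, of the number of nonzero frames in a series of type $(r,k)$ whose data (1) vanish. This is a sparse version of the parameter of a subspace design [17]. It controls recovery in both directions:

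- Two series of type $(r,k)$ with the same data differ in at most $B(2r,2k)$ frames.
- No method can guarantee fewer than $B(r,k)$ wrong frames, since all multiples of an invisible series have the same data.

A frame measured on several lines is covered by repeating its column.

### A. Recovery of the row subspace

Common lines reveal the row subspace of every $k$-jointly sparse series exactly when their spark exceeds $k$ [1], [2]. The following result evaluates this condition.

**Theorem 1.** *Let $\alpha/\pi$ be irrational. As $L\to\infty$, any $L$ consecutive lines of the schedule $\theta_t=t\alpha$ satisfy*
$$L^{(1/4-o(1))\log L}\le\operatorname{spark}\le L^{(1+o(1))\log L}.$$
*The lower bound holds for any $L$ distinct lines of the schedule.*

*Proof.* A ghost with $k$ points gives $L\le B(1,k)$, so the lower bound follows from Theorem 2 below.

For the upper bound, rotate so that the lines are $t=1,\dots,L$. The points $v_a=e^{2\mathrm ia\alpha}$, $a\in\mathbb Z$, are distinct, and
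$$\pi_{t\alpha}(v_a)=\cos\big((2a-t)\alpha\big). \tag{2}$$
Put $j=\lceil\log L\rceil+2$. Let $m=2M+1$ be the least odd integer with $m\ge j(L+1)$, and let $S_0=\{v_a:|a|\le M\}$. By (2), each of the $L$ projections of $S_0$ has at most
$$M+\frac L2+1\le\frac m2\Big(1+\frac1j\Big)$$
points.

Choose real $\lambda_1,\dots,\lambda_j$ such that $S=\lambda_1S_0+\dots+\lambda_jS_0$ has $m^j$ points. The maps $\pi_\theta$ are real linear, so each projection of $S$ has fewer than $3(m/2)^j$ points. An image on $S$ therefore has vanishing projections if it satisfies a system of fewer than $3L2^{-j}m^j<m^j$ homogeneous equations. A nonzero solution exists, and $\log m^j=(1+o(1))\log^2L$. ∎

With consecutive golden angle lines, the first step of [1] thus needs $2^{\Theta(\sqrt{\log k})}$ common lines in every frame in the worst case.

### B. Recovery of X from one line per frame

**Theorem 2.** *Let $\theta_t=t\alpha$ with $\alpha/\pi$ irrational. For every integer $j\ge0$ with $k\le2^{j(j+1)/4}$,*
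$$B(r,k)\le(2\Delta+1)\,r^2\,j\,2^{j+1}. \tag{3}$$
*Here $\Delta\le C_\alpha\log k$, and $\Delta=0$ for the golden angle. In particular, $B(r,k)\le r^2\,2^{(2+o(1))\sqrt{\log k}}$.*

We write ultrametrics on a logarithmic scale. Thus $d$ is symmetric and real on distinct points, $d(u,u)=-\infty$, and $d(u,w)\le\max\{d(u,v),d(v,w)\}$.

Put $z=e^{2\mathrm i\alpha}$. For the golden angle, $z$ is a value of $(-1)^{\sqrt5-1}$, so it is transcendental by the Gelfond–Schneider theorem.

**Lemma 1.** *Every set of $n$ points carries ultrametrics $d_1,d_2$ such that*
$$|d_1(u,v)-d_2(u,v)-a|\le\Delta \tag{4}$$
*whenever $u,v$ collide at the angle $a\alpha$, $a\in\mathbb Z$. One can take $\Delta=C_\alpha\log n$, and $\Delta=0$ if $z$ is transcendental.*

*Proof.* There is an absolute value $|\cdot|_*$ on the field $\mathbb Q(z)$ with $\lambda=|z|_*>1$. If $z$ is transcendental, take the nonarchimedean value $2^{\deg}$. If $z$ is algebraic, use Kronecker's theorem: a nonzero algebraic number with all absolute values at most 1 is a root of unity.

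This absolute value extends to $\mathbb C$. A nonarchimedean one extends to any larger field. An archimedean one comes from an embedding of the number field in $\mathbb C$, which extends to an automorphism of $\mathbb C$.

Set $e_1(u,v)=\log_\lambda|u-v|_*$ and $e_2(u,v)=\log_\lambda|\bar u-\bar v|_*$. A collision at $a\alpha$ means $u-v=-z^a(\bar u-\bar v)$, so $e_1-e_2=a$.

In the nonarchimedean case take $d_\nu=e_\nu$. In general, let $d_\nu(u,v)$ be the minimum, over chains from $u$ to $v$ within the set, of the largest $e_\nu$-length of a step. This is an ultrametric, and the triangle inequality gives $e_\nu-\log_\lambda n\le d_\nu\le e_\nu$. ∎

The next lemma cuts a small piece out of the images in a subspace. It uses few distances and does not increase the total dimension.

**Lemma 2.** *Let $d$ be an ultrametric on a finite set $S$, let $W\subseteq\mathbb C^S$ have dimension $r\ge1$, and let $m\ge2$ be an integer. There are a set $A$ of at most $mr$ reals, pieces $P\subseteq S$ with $|P|\le|S|/m$, and subspaces $W_P\subseteq\mathbb C^P$ with $\sum_P\dim W_P\le r$, as follows. Every nonzero $g\in W$ has a level $h(g)\in A\cup\{-\infty\}$ such that:*

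*(a) If $u\ne v$ lie in $\operatorname{supp}g$ and $d(u,v)\ge h(g)$, then $d(u,v)\in A$.*

*(b) If $h(g)>-\infty$, some piece $P$ satisfies $0\ne g|_P\in W_P$, and $d(u,v)\ge h(g)$ for all $u\in P$ and $v\in\operatorname{supp}g\setminus P$.*

*Proof.* We maintain a subspace $U\subseteq W$ and a partition of its joint support into clusters. Initially $U=W$ and there is one cluster. The *score* of a subspace $V\subseteq U$ is $(m-1)\dim V$ minus the number of clusters on which $V$ does not vanish. While some cluster has at least two points, perform the following round.

1. Take a cluster of largest diameter $h$ and put $h$ in $A$. Split this cluster into the classes of the equivalence relation $d<h$.
2. Among the subspaces of $U$ of maximal score, choose $U'$ of largest dimension.
3. *Retire* the clusters on which $U'$ vanishes, listing them by increasing size. Intersect the other clusters with the support of $U'$, and replace $U$ by $U'$.

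At the start of each round, $U$ has maximal score among its subspaces. The split raises no score and lowers that of $U$. Hence $\operatorname{score}(U)+\dim U$ drops in every round. It starts at $mr-1$ and stays nonnegative, so $|A|\le mr$.

The recorded diameters do not increase. Two points separated in a round are at exactly the distance recorded in that round.

For a retired cluster $P$, take the vectors of that round's $U$ that vanish on the clusters listed before $P$ in that round. Let $W_P$ be the space of their restrictions to $P$. Within a round these dimensions sum to at most $\dim U-\dim U'$, so their total is at most $r$. The pieces are the retired clusters of size at most $|S|/m$.

If $g$ never leaves $U$, set $h(g)=-\infty$. The final clusters are singletons, which gives (a).

Otherwise, let $h(g)$ be the diameter recorded in the round where $g\in U\setminus U'$. After that split, points in different clusters are at a distance that lies in $A$ and is at least $h(g)$. Points in the same cluster are at distance at most $h(g)$. This gives (a).

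Moreover, $U'+\mathbb Cg$ has a strictly smaller score than $U'$. So $g$ is nonzero on at least $m$ clusters retired in this round. The first of them has at most $|S|/m$ points and satisfies (b). ∎

*Proof of Theorem 2.* Apply Lemma 1 to the joint support of an invisible series. We prove the following claim by induction on $j$. If $S$ is a subset of this support with $|S|\le2^{j(j+1)/4}$, and $W\subseteq\mathbb C^S$ has dimension $r$, then the right side of (3) bounds the number of $t$ for which $W$ contains a ghost of line $t$. The theorem follows by taking $W$ to be the column space.

For $j=0$ or $r=0$ there are no ghosts. Otherwise put $m=\lceil2^{j/2}\rceil$, so that $m\ge2$ and $m^2\le2^{j+1}$. Apply Lemma 2 to $d_1$ and to $d_2$, obtaining sets $A_1,A_2$ and levels $h_1,h_2$. Call an integer *exceptional* if it is within $\Delta$ of $A_1-A_2$. There are at most $(2\Delta+1)r^22^{j+1}$ such integers.

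Let $g\in W$ be a ghost of a line $t$ that is not exceptional. Consider the pairs in $\operatorname{supp}g$ that collide at $t\alpha$; there is at least one. Call a pair $\nu$-*long* if its $d_\nu$-distance is at least $h_\nu(g)$. By (a) and (4), no pair is both 1-long and 2-long.

Suppose some pair $e$ is 1-long and some pair $e'$ is 2-long. Then both levels are finite, and
$$d_1(e)-d_2(e)>h_1(g)-h_2(g)>d_1(e')-d_2(e').$$
Both outer terms are within $\Delta$ of $t$, and hence so is the middle term. This makes $t$ exceptional, a contradiction.

So for some $\nu$ no pair is $\nu$-long, and then $h_\nu(g)$ is finite. For the piece $P$ given by (b), no colliding pair of $\operatorname{supp}g$ has exactly one point in $P$. Therefore $g|_P\in W_P$ is again a ghost of line $t$.

Every piece has at most $2^{j(j-1)/4}$ points, and $\sum_P(\dim W_P)^2\le r^2$ for each $\nu$. By induction, the number of lines is at most
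$$(2\Delta+1)\,r^2\big(2^{j+1}+2(j-1)2^j\big)=(2\Delta+1)\,r^2\,j\,2^{j+1}.$$
The last assertion follows with $j=\lceil2\sqrt{\log k}\rceil$. ∎

### C. Effect of sampling pattern

By (2), the points $v_a$ and $v_b$ collide on line $a+b$. A constant increment thus allows many collisions among few points. We avoid this by using the golden angle lines numbered $3,9,27,\dots$, that is,
$$\theta_t=3^t\alpha,\qquad\alpha=\pi(\sqrt5-1)/2. \tag{5}$$
From now on, put $\tau=\lceil1050\log(2k)\rceil$.

**Theorem 3.** *For the schedule (5), $B(r,k)\le r\tau$.*

Every integer $a$ has a unique expansion $\sum_{t\ge0}a_t3^t$ with digits in $\{-1,0,1\}$. Let $D(a)=\{t:a_t\ne0\}$. Call two reals $h,h'$ $\ell$-*close* if $h-h'$ is an integer and $|D(h-h')|\le\ell$.

**Lemma 3.** *For a finite set $Y$ of reals, the union of the sets $D(h-h')$ over its $\ell$-close pairs has at most $\ell|Y|$ elements.*

*Proof.* Take a spanning forest of the graph of $\ell$-close pairs. Let $\mu_t$ count the forest edges whose difference has a nonzero digit at $t$. Then $\sum_t\mu_t\le\ell|Y|$. Summing along a forest path writes any close difference as $\sum_tb_t3^t$ with integers $|b_t|\le\mu_t$.

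Convert this sum to digits by carrying upward. An entry of modulus $e$, including its incoming carry, sends on a carry of modulus at most $\max(e-1,0)$. So the carry into position $t$ has modulus at most $c_t$, where
$$c_0=0,\qquad c_{t+1}=\max(\mu_t+c_t-1,0).$$
A nonzero digit requires $\mu_t+c_t\ge1$, a condition independent of the pair. The number of such positions is $\sum_t(\mu_t+c_t-c_{t+1})=\sum_t\mu_t$. ∎

**Lemma 4.** *For the schedule (5) and any set $S$ of $n$ points, there are at most $1050\,n\log n$ pairs $(u,t)$ such that $u\in S$ collides at $\theta_t$ with another point of $S$.*

*Proof.* For each $t$, take a maximum matching in every fibre of $\pi_{\theta_t}$ and give its edges the colour $t$. A fibre with $f\ge2$ points contributes at least $f/3$ edges. It suffices to bound the number of edges by $350\,n\log n$. The edges at a point have distinct colours. By Lemma 1, an edge of colour $t$ has $d_1-d_2=3^t$.

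*Step 1: a graph of slots.* Define
$$\kappa_\nu(u,h)=\log\frac{|\{v:d_\nu(u,v)\le h\}|}{|\{v:d_\nu(u,v)<h\}|},$$
so that $\sum_h\kappa_\nu(u,h)=\log n$. If $d_\nu(u,v)<h$, then $\kappa_\nu(u,h)=\kappa_\nu(v,h)$. If $d_\nu(u,v)=h$, the closed balls about $u$ and $v$ coincide and the open balls are disjoint. Hence
$$2^{-\kappa_\nu(u,h)}+2^{-\kappa_\nu(v,h)}\le1. \tag{6}$$
Since $-\log(1-x)\ge x$, these two facts give
$$d_\nu(u,v)\le h,\quad 1\le\kappa_\nu(v,h)<2s\quad\Longrightarrow\quad\kappa_\nu(u,h)\ge4^{-s}. \tag{7}$$

A *slot* is a triple $(\nu,u,h)$ with $\kappa_\nu(u,h)\ge1$. It has side $\nu$, owner $u$, height $h$ and weight $\kappa_\nu(u,h)$. The weights of all slots sum to at most $2n\log n$.

By (6), for each edge $e$ and each $\nu$, some endpoint of $e$ owns a slot on side $\nu$ of height $d_\nu(e)$. Choose one on each side and regard $e$ as joining these two slots. In the resulting bipartite graph, the edges at a slot still have distinct colours.

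Put an edge in class $(\nu,s)$ if its lighter slot is on side $\nu$ and has weight in $[s,2s)$, where $s\in\{1,2,4,\dots\}$. Break ties arbitrarily. Fix a class and set $\ell=6s$.

*Step 2: popular colours.* For each point $u$, let
$$Q_u=\{h:s\le\kappa_\nu(u,h)<2s\},\qquad V_u=\{h:\kappa_\nu(u,h)\ge4^{-s}\}.$$
Then $|V_u|\le4^s\log n$. Call $t$ *popular at* $u$ if, for some $b\in Q_u$, at least $8^s$ heights $h\in V_u$ are $\ell$-close to $b$ and have $t\in D(h-b)$.

Form $Y$ by adding to $Q_u$ each element of $V_u$ independently with probability $8^{-s}$. A popular colour lies in the union of Lemma 3 with probability above $1/2$. Taking expectations, at most $12s(|Q_u|+2^{-s}\log n)$ colours are popular at $u$.

Delete each edge of the class whose colour is popular at the owner of its slot on side $\nu$. This removes at most one edge for each owner and popular colour.

*Step 3: what remains is sparse.* Suppose the remaining edges contain a subgraph of minimum degree at least $8\ell$. Choose a uniform edge of it, oriented away from side $\nu$, and continue with $\ell-1$ steps of simple random walk. This gives slots $\sigma_0,\dots,\sigma_\ell$. The probability of a walk is proportional to $\prod_{0<j<\ell}\deg(\sigma_j)^{-1}$. Since $\ell$ is even, the law is invariant under reversal.

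A step uses a colour from a given set of at most $\ell$ colours with probability at most $1/8$. Let $\mathcal E$ be the event that all colours of the walk are distinct and that the largest height on side $\nu$ is attained at some index $j\ge\ell/2$. By reversal,
$$\Pr(\mathcal E)\ge\tfrac12(7/8)^\ell.$$

Now condition on the first edge. Let its colour be $t$, and write $\sigma_0=(\nu,u,b)$. On $\mathcal E$, write $\sigma_j=(\nu,v,h)$.

Each edge of the walk contains the owners of its two slots and has $d_\nu$-length at most $h$. Thus $d_\nu(u,v)\le h$, and (7) gives $h\in V_u$. Also, $h-b$ is a signed sum of distinct powers of 3, so $D(h-b)$ is exactly the set of the first $j$ colours.

Since $t$ is not popular at $u$, there are fewer than $8^s$ possibilities for $h$. For each of them, edges $2,\dots,\ell/2$ must take their colours from $D(h-b)$. Therefore
$$\Pr(\mathcal E)\le8^s\,8^{1-\ell/2}=8\cdot64^{-s}.$$
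The two bounds give $(64(7/8)^6)^s\le16$, which is false because $64(7/8)^6>28$.

So no such subgraph exists. Removing a slot of least degree repeatedly shows that at most $48s$ edges per slot remain.

*Step 4: summation.* A slot of weight $\kappa$ is charged at most $12s+48s\le60\kappa$ in the one class where it can be the lighter slot. It is charged at most $\sum_{s\le\kappa}48s\le96\kappa$ in the classes of the other side. Since $\sum_ss2^{-s}<1.3$ over powers of two, the number of edges is at most
$$156\cdot2n\log n+2\cdot12\cdot1.3\,n\log n\le350\,n\log n.\qquad∎$$

By Lemma 4, any nonempty set of at most $2k$ points has a point that collides with the others at no more than $\tau$ angles. Removing such points in turn gives a *peeling order*, in which each point collides with later points at no more than $\tau$ angles.

*Proof of Theorem 3.* Put the joint support of an invisible series in a peeling order. By echelon form, at most $r$ points occur as the first support point of a nonzero frame. In an invisible frame, that point must collide with a later one. Each of these points therefore accounts for at most $\tau$ frames. ∎

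### D. Measurements required

A series has *full spark* if it has rank $r$ and every $r$ frames are linearly independent. This is the hypothesis of [1, Theorem 3].

**Theorem 4.** *Let $b=\lfloor\log(k/r)\rfloor$.*

*(i) Every schedule has $B(r,k)\ge rb$.*

*(ii) If $r\le N\le rb$, every schedule admits two full spark series of type $(r,k)$ with equal data and different joint supports.*

*(iii) For $\theta_t=t\alpha$ with $\alpha/\pi$ irrational, $B(r,k)\ge\lfloor r^2/4\rfloor$. Also $B(r,k)\ge r\,2^{(1-o(1))\sqrt{\log(k/r)}}$ as $k/r\to\infty$.*

*Proof.* (i) Let $\delta_p$ be the unit source at $p$. Given $b$ lines, choose a vector $w$ perpendicular to each, with all subset sums distinct. The convolution of the images $\delta_0-\delta_w$ is a ghost with $2^b\le k/r$ points; this is the classical cube construction [8]. Use one such ghost in each of $r$ groups of $b$ frames.

(ii) Split the frames into $r$ nonempty groups of size at most $b$, and let $l(t)$ be the group of frame $t$. Take ghosts $\delta_0+f_l$ for the groups as in (i). Scale them so that the $f_l$ have disjoint supports, none containing 0. Let $\mathbf Q$ be an $r\times N$ Vandermonde matrix with distinct nodes and first row all ones. Set
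$$x_t=\sum_lQ_{lt}f_l+\epsilon\,\delta_0,\qquad x_t'=\sum_lQ_{lt}f_l-\epsilon f_{l(t)}.$$
The first series has coefficient matrix $\mathbf Q$ in the basis $f_1+\epsilon\delta_0,f_2,\dots,f_r$. The second has a perturbation of $\mathbf Q$ in the basis $f_1,\dots,f_r$. Both have full spark for small $\epsilon\ne0$. Their difference is invisible, and only the first contains the point 0.

(iii) Let $q=\lfloor r/2\rfloor$ and $q'=\lceil r/2\rceil$. Each $t\in\{1,\dots,qq'\}$ equals $a+a'$ with $a\in\{1-q,\dots,0\}$ and $a'\in\{q,2q,\dots,q'q\}$. By (2), the frames $x_t=\delta_{v_a}-\delta_{v_{a'}}$ are invisible. They use only $r$ points, so the rank is at most $r$. For the second bound, use the ghosts of Theorem 1 on $r$ blocks of consecutive frames. ∎

The schedules compare as follows.

| Schedule | Spark of $L$ consecutive lines | $B(r,k)$ |
|---|---|---|
| Equally spaced, period $L$ | $2L$ | infinite if $k\ge2L$ |
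| Irrational increment | $2^{\Theta(\log^2L)}$ | $r^2k^{o(1)}$ |
| Tripling (5) | $2^{\Theta(L)}$ | $\Theta(r\log k)$ if $r\le k^{1-\varepsilon}$ |

By the cube construction, the worst case guarantee of [1] needs more than $\log k$ common lines per frame, whatever their angles. The next section recovers the column space of a full spark series from $O(r\log k)$ lines in total.

## III. Algorithm

**Theorem 5.** *Use the schedule (5). Given $k$ and the data (1), an algorithm with polynomially many arithmetic operations and comparisons in $k$ and $N$ recovers all but at most $19r\tau$ frames of every series of type $(r,k)$. If the series has full spark and $N\ge20r\tau$, it recovers the joint support and the column space exactly.*

Write $\pi_t=\pi_{\theta_t}$, and let $S$ be the true joint support. The algorithm peels as in expander decoding [18], and uses low rank to fill in the entries hidden by collisions.

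*Support step.* Start with $T=\emptyset$. Frame $t$ *marks* a point $p$ if $\pi_t(p)\in\operatorname{supp}y_t\cup\pi_t(T)$. While some $p\notin T$ is marked by more than $2\tau$ frames, add it to $T$.

*Amplitude step.* Put $T=\{p_1,\dots,p_n\}$ in a peeling order. Let $E_j$ be the set of at most $\tau$ frames in which $p_j$ collides with a later point. We build a matrix $\mathbf Z$ row by row, and write $\rho_j(F)$ for the rank of its first $j$ rows on the columns $F$. Start with $G_0=\{1,\dots,N\}$, and for $j=1,\dots,n$ do the following.

1. For $t\in G_{j-1}\setminus E_j$, set
$$Z_{jt}=y_t(\pi_t(p_j))-\sum_{l<j:\ \pi_t(p_l)=\pi_t(p_j)}Z_{lt}.$$
2. Choose $F_j\subseteq G_{j-1}\setminus E_j$ minimizing $\psi_j(F)=\tau\rho_j(F)-|F|$.
3. If $\rho_j(F_j)>\rho_{j-1}(F_j)$, set $G_j=F_j$.
4. Otherwise, row $j$ is a linear combination of earlier rows on $F_j$. Use this combination to define $Z_{jt}$ for $t\in G_{j-1}\cap E_j$. Let $G_j$ consist of $F_j$ and those of these columns that lie in the span of the columns $F_j$.

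The output consists of the columns in $G_n$.

*Proof of Theorem 5.*

*Size of $T$ and running time.* A point outside $S$ that enters $T$ collides with other points of $S\cup T$ at more than $2\tau$ angles. At the moment when $k$ such points have entered, Lemma 4 would fail for $S\cup T$. Hence $|T|<2k$.

Candidate points are intersections of two among at most $3kN$ lines. The function $\psi_j$ is submodular, so it can be minimized with polynomially many evaluations [19]. The operation count is therefore polynomial.

*All but $3r\tau$ frames are supported in $T$.* Put $S\setminus T$ in a peeling order. For a frame not supported in $T$, let $p$ be its first support point in this order. At most $r$ points occur in this way.

Either $p$ collides with a later point of $S\setminus T$, or it collides with a point of $T$, or $y_t(\pi_t(p))=x_t(p)\ne0$. The first case covers at most $\tau$ frames. In the other two cases the frame marks $p$, which happens for at most $2\tau$ frames.

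*At most $4r\tau$ columns are wrong.* For the analysis, fill every entry $Z_{jt}$ left undefined with the true value $x_t(p_j)$. Call a frame *sound after row $j$* if it lies in $G_j$, is supported in $T$, and has its first $j$ entries correct.

Operation 1 gives a correct entry to every frame that was sound after row $j-1$. Suppose operation 4 gives a wrong entry to such a frame. The linear relation used then fails for that true frame, but holds for all frames sound after row $j$. So the dimension of the span of the true sound frames drops.

This happens for at most $r$ rows, each affecting at most $\tau$ frames. Thus $\mathbf Z$ agrees with $\mathbf X$ outside at most $4r\tau$ frames.

*At most $15r\tau$ columns are dropped.* For a set $G$ of frames, define
$$\phi_j(G)=\min_{F\subseteq G}\big(\tau\rho_j(F)+|G\setminus F|\big).$$
This is nonnegative and nondecreasing in $G$. We claim that
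$$\phi_j(G)-\phi_{j-1}(G)\le\gamma_j:=\phi_j(G_0)-\phi_{j-1}(G_0). \tag{8}$$
Let $F$ attain $\phi_{j-1}(G)$ and let $F'$ attain $\phi_j(G_0)$. The function $\rho_j-\rho_{j-1}$ is nondecreasing and $\rho_{j-1}$ is submodular. Hence
$$\rho_j(F\cap F')+\rho_{j-1}(F\cup F')\le\rho_{j-1}(F)+\rho_j(F').$$
Using $F\cap F'$ in $\phi_j(G)$ and $F\cup F'$ in $\phi_{j-1}(G_0)$ proves (8).

The correct columns have rank at most $r$, so $\sum_j\gamma_j=\phi_n(G_0)\le5r\tau$. Put $\eta_j=\phi_j(G_{j-1})-\phi_j(G_j)$. Telescoping $\phi_j(G_j)$ with (8) gives $\sum_j\eta_j\le\sum_j\gamma_j$.

Let $J$ and $J'$ be the frames dropped at row $j$ outside and inside $E_j$, respectively. We have
$$\phi_j(G_j)\le\tau\rho_j(F_j),\qquad\phi_j(G_{j-1}\setminus E_j)=\tau\rho_j(F_j)+|J|.$$
Thus $|J|\le\eta_j$.

In case 3, minimality gives $\phi_j(F_j)=\tau\rho_j(F_j)\ge\phi_{j-1}(F_j)+\tau$. So $|J'|\le\tau\le\gamma_j$ by (8).

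In case 4, submodularity and minimality give $\psi_j(F\cup F_j)\le\psi_j(F)$ for every $F$. The minimum defining $\phi_j(F_j\cup J')$ is therefore attained at a set containing $F_j$. Adding any column of $J'$ raises the rank, and $|J'|\le\tau$. Hence $\phi_j(F_j\cup J')=\tau\rho_j(F_j)+|J'|$, and $|J'|\le\eta_j$.

At most $\sum_j(2\eta_j+\gamma_j)\le15r\tau$ frames are dropped. Adding the wrong columns gives the bound $19r\tau$.

*Full spark.* If $N\ge20r\tau$, at least $r$ frames are supported in $T$. They span the column space, so $S\subseteq T$. Also $|F_j|\ge N-16r\tau\ge r$ for every $j$. By induction on $j$, each relation used in operation 4 holds on $r$ true frames, and hence on all frames. Every output column is then correct, and these columns span the column space. ∎

## IV. Numerical examples

The following values come from the bounds above; no simulations are reported. Taking $j=7$ in (3) shows that any 1793 golden angle lines have spark above $128^2=16384$. The same number of equally spaced lines has spark 3586. Taking $j=8$ shows that any 4097 golden angle lines have spark above $512^2=262144$, against 8194.

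Spark describes exact data, and this gain requires precision. Suppose $|\alpha/\pi-a/q|<q^{-2}$ for integers $a,q$. Place the amplitude $(-1)^l$ at $e^{\mathrm i\pi(l+1/2)/q}$ for $0\le l<2q$. This image is a ghost of every multiple of $\pi/q$. On the first $L$ golden angle lines, its sources pair off with opposite signs at projected distance at most $2\pi L/q^2$. It is therefore nearly invisible at much coarser resolution.

## V. Conclusion

Golden angle lines, like those of every irrational increment, have spark $L^{\Theta(\log L)}$. With one such line per frame and no common lines, a low rank and jointly sparse series is determined outside $r^2k^{o(1)}$ frames. Tripling the angle reduces this to $O(r\log k)$ frames in polynomial time, which is the optimal order for $r\le k^{1-\varepsilon}$.

Three questions remain open. The constant in the exponent of Theorem 1 lies between $1/4$ and $1$. For constant increments we prove uniqueness but give no efficient decoder. We also make no claim of stability under noise.
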